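# CONVERGENCE AND WORST-CASE RATE OF THE CONICAL OUTER APPROXIMATION ALGORITHM WITH RADIAL DIVISIONS IN D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Thoai's algorithm for d.c. programs combines conical branching with at most one cutting plane per iteration. With radial divisions, it was shown to converge under a nondegeneracy condition on the generated cones. We remove this condition and estimate the rate. In fixed dimension $n\ge2$, the gap between the bounds falls below $\varepsilon$ on every branch after $O(\varepsilon^{-\alpha_n})$ divisions, where $\alpha_n=\max\{n/4,\ n/2-1\}$, with an extra factor $\log^{1/2}(1/\varepsilon)$ for $n=3,4$. The exponent is best possible in the worst case for every $n\ge 2$. It is attained by uniformly scaled problems, depending on $\varepsilon$, on which the algorithm has no choice of cone, division point or cut. We also show that the $\lambda$-bisection rule can fail to close the gap.*

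**Key words.** D.c. programming, conical algorithm, outer approximation, $\omega$-subdivision, rate of convergence.

## 1. INTRODUCTION

Minimizing a difference of convex functions over a convex set is a standard problem of global optimization. One approach uses only linear programs and line searches: the space is partitioned into cones, while the feasible set is enclosed in a polyhedron which is refined by cuts. This scheme is due to Horst, Thoai and Benson [4], and Thoai [10] adapted it to the problem

$$(P)\qquad \min\{f(x)-g(x):x\in F\},$$

where $f,g$ are finite convex functions on $\mathbb R^n$. As in [10], our only assumption is

(A) $F$ is compact and convex, and a point $x^0\in\operatorname{int}F$ is known.

The algorithm works with the equivalent concave program

$$(P1)\qquad \min\{\varphi(x,t)=t-g(x):(x,t)\in D\},\qquad D=\{(x,t):x\in F,\ f(x)\le t\}.$$

The natural way to divide a cone is along the ray through the solution of its linear program. This is the *radial division*, or $\omega$-subdivision. Nested cones then need not shrink to a ray. Convergence is proved in [10, Proposition 4] under the hypothesis, numbered (6.3) there, that the hyperplanes used for bounding stay away from the vertex of the cones. This hypothesis concerns the infinite run rather than the data.

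For concave minimization over an explicitly given polytope, Locatelli [7] and Jaumard and Meyer [5] proved convergence of $\omega$-subdivision without such a hypothesis. Kuno and Ishihama [6] gave another proof, and Locatelli and Raber [8] treated simplicial partitions. In the conical algorithms of [5–7] the subproblems are solved over the true feasible set, whereas here the division point may lie far outside it. Iteration bounds are known for d.c. cutting plane methods which solve a nonconvex subproblem globally at each step (Pirani [9]). We know of no published rate for radial division combined with outer approximation.

We prove that the algorithm converges under (A) alone. Moreover, a selected cone whose gap is at least $\varepsilon\in(0,1]$ has at most $C\,N_n(\varepsilon)$ ancestors (Theorem 1), where

$$N_n(\varepsilon)=\begin{cases}\log^3(2/\varepsilon),&n=1,\\ \varepsilon^{-1/2},&n=2,\\ \varepsilon^{-n/4}\log^{1/2}(2/\varepsilon),&n=3,4,\\ \varepsilon^{-(n-2)/2},&n\ge5,\end{cases}\tag{1.1}$$

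and $C$ depends only on $n$ and a scale parameter of the data. In the worst case this estimate is exact up to a constant for $n=2$ and $n\ge5$, and up to the logarithmic factor for $n=3,4$ (Theorem 2). It concerns the length of a branch, which is the subject of the consistency condition of [10]. We do not determine the order of the total number of iterations.

Section 2 states the algorithm. Section 3 counts the divisions made at nearly feasible points, and Section 4 provides a tool for counting the others. Convergence is proved in Section 5 and sharpness in Section 6. Section 7 deals with the two practical division rules whose convergence was left open in [10].

## 2. THE CONICAL ALGORITHM FOR PROBLEM $(P1)$

Let $S_0\supset F$ be an $n$-simplex, let $\bar t=\max_{S_0}f$, and let $z^0=(x^0,t_0)$ with $t_0>\bar t$. Then $z^0\in\operatorname{int}D$. The cone $K_0$ with vertex $z^0$ spanned by $S_0\times\{\bar t\}$ contains all optimal solutions [10, Proposition 1]. Let $P_0\supset D$ be any polyhedron such that $K_0\cap P_0$ is bounded, and fix $\theta_1>0$. *We take $z^0$ as the origin of $\mathbb R^{n+1}$.*

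**Bounding a cone.** Let $P$ be the current polyhedron, $\gamma$ the value of the best known feasible point, and $K\subset K_0$ a cone with $n+1$ edges. These edges meet $\partial D$ at points $z^1,\dots,z^{n+1}$. First update $\gamma$ and the best point by means of the $z^i$. The *$\gamma$-extension* of $z^i$ is $\bar z^i=\theta z^i$, with the largest $\theta\in[1,1+\theta_1]$ such that $\varphi(\theta z^i)\ge\gamma$. Let $\ell$ be the linear form equal to $1$ at every $\bar z^i$. Compute

$$c=c(K)=\max\{\ell(z):z\in K\cap P\}\tag{2.1}$$

and any maximizer $\hat z=\sum_i\lambda_i\bar z^i$. Since $K\cap P\subset\operatorname{conv}\{0,c\bar z^1,\dots,c\bar z^{n+1}\}$ and $\varphi(0)>\gamma$, the number

$$\mu(K)=\min\{\gamma,\varphi(c\bar z^1),\dots,\varphi(c\bar z^{n+1})\}\tag{2.2}$$

is a lower bound for $\varphi$ on $K\cap D$. It equals $\gamma$ when $c\le1$. It is replaced by the bound of the parent cone if that is larger.

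**Algorithm 1** ([10], with radial division).

*Initialization.* Set $\gamma=f(x^0)-g(x^0)$, $P=P_0$, $\mathcal K=\{K_0\}$, and bound $K_0$.

*Iteration.*

1. Take $K\in\mathcal K$ with least $\mu(K)$. If $\mu(K)\ge\gamma$, stop: the best point is optimal. Otherwise $K$ is *selected*. Let $\hat z$ be its maximizer.
2. If $\hat z\notin D$, intersect $P$ with a halfspace supporting $D$ at the point where $[0,\hat z]$ meets $\partial D$.
3. For each $i$ with $\lambda_i>0$, form the subcone in which the $i$-th edge is replaced by the ray through $\hat z$. Bound these subcones and substitute them for $K$ in $\mathcal K$.

If $\hat z$ lies on an edge, Step 3 produces a single copy of $K$, which we count as a new cone.

We may assume $c(K_0)>1$. Put

$$R=(1+\theta_1)\,c(K_0)\max\{\|z\|:z\in K_0\cap P_0\}.$$

A number $\Gamma\ge1$ is called a *scale* of the data if

$$B(0,1/\Gamma)\subset D,\qquad R\le\Gamma,\qquad \varphi\text{ is }\Gamma\text{-Lipschitz on }B(0,R),\tag{2.3}$$

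where $B$ denotes a Euclidean ball. A scale always exists, and $c(K_0)\le\Gamma^2$. The letter $C$ denotes positive constants depending only on the dimension and on $\Gamma$.

## 3. DIVISIONS AT NEARLY FEASIBLE POINTS

A *branch* is a sequence $K_0\supset K_1\supset\cdots$ of selected cones, each arising from the division of its predecessor. We call $q$ the *level* of $K_q$. Write $\gamma_q,P_q,\ell_q,c_q,\mu_q$ and $y^q=\hat z$ for the objects used or obtained in bounding $K_q$. Then $c_q>1$ and $\gamma_{q+1}\le\gamma_q$. Also, $P_{q+1}$ is contained in $P_q$ and satisfies the cut made for $y^q$, if there is one.

Let $p$ be the gauge of $D$, and let $r_q$ be the gauge of the convex set $\{\varphi\ge\gamma_q\}\cap(1+\theta_1)D$. Part (b) below uses an idea of Jaumard and Meyer [5]: replace $\ell_q$ by a form which supports the whole polyhedron.

**Lemma 1.** *On every branch the following hold.*

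(a) *$\ell_q=r_q\le p$ on the edges of $K_q$, and $\ell_q\ge r_q$ on $K_q$. Further, $\ell_{q+1}\le\ell_q$ on $K_{q+1}$, and $c_{q+1}\le c_q$.*

(b) *There is a linear form $h_q$ with $\|h_q\|\le\Gamma$ such that $h_q\le1$ on $P_q$ and $\ell_q\le c_qh_q$ on $K_q$. The last inequality is an equality on each edge on which $y^q$ has a positive coefficient.*

(c) *$\gamma_q-\mu_q\le\Gamma^2(c_q-1)$.*

*Proof.* (a) By construction, $r_q(\bar z^i)=1\le p(\bar z^i)$. Sublinearity of $r_q$ gives $r_q\le\ell_q$ on $K_q$. On the edges of $K_{q+1}$ we have $\ell_{q+1}=r_{q+1}\le r_q\le\ell_q$, and the remaining assertions follow.

(b) Write $P_q=\{z:Az\le b\}$. Linear programming duality gives a row vector $u\ge0$ with $ub=c_q$ and $uAz\ge\ell_q(z)$ on $K_q$. Set $h_q=uA/c_q$. Then $h_q\le1$ on $P_q\supset B(0,1/\Gamma)$, so $\|h_q\|\le\Gamma$. The form $c_qh_q-\ell_q$ is nonnegative on $K_q$ and is at most zero at $y^q$. It therefore vanishes on every edge occurring in $y^q$.

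(c) Both $\bar z^i$ and $c_q\bar z^i$ lie in $B(0,R)$, and $\varphi(\bar z^i)\ge\gamma_q$. Apply (2.2) and (2.3). $\square$

For $0<\delta\le1$, a *$\delta$-phase* is a finite interval $\{a,\dots,b\}$ of levels of a branch such that

$$c_b\ge1+\delta,\qquad c_b\ge(1-\delta/16)c_a .$$

For $s\le q$, Lemma 1 gives $h_s(y^q)\ge\ell_s(y^q)/c_s\ge c_q/c_s$. Since also $y^q\in P_s$, we obtain

$$1-\delta/16\le h_s(y^q)\le1\qquad(a\le s\le q\le b).\tag{3.1}$$

A level $q$ of the phase is called *shallow* if $p(y^q)<1+\delta/4$, and *deep* otherwise.

**Proposition 1.** *A $\delta$-phase has at most $C\log(2/\delta)$ shallow levels.*

*Proof.* Number the edges so that, for $q<b$, the cone $K_{q+1}$ is obtained by putting the ray through $y^q$ in place of edge number $i(q)$. Set $\eta=\delta/16$ and

$$E_q=\operatorname{conv}\{y^q,\dots,y^b\}+B(0,\eta/\Gamma).$$

Let $q<q'<b$ be shallow levels with $i(q)=i(q')$. Let $s\le q'$ be the first level after $q$ with $i(s)=i(q)$. The ray through $y^q$ is an edge of $K_s$ on which $y^s$ has a positive coefficient. By Lemma 1,

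$$h_s(y^q)=\frac{\ell_s(y^q)}{c_s}\le\frac{p(y^q)}{c_s}\le\frac{1+\delta/4}{1+\delta}\le1-6\eta .$$

By (3.1), we have $1-2\eta\le h_s\le1+\eta$ on $E_{q'}$. Hence $h_s\le1-5\eta/2$ on $\frac12(E_{q'}+y^q)$. This set is therefore disjoint from $E_{q'}$. Both sets lie in $E_q$, so

$$\operatorname{vol}E_q\ge(1+2^{-n-1})\operatorname{vol}E_{q'} .$$

Every $E_q$ contains a ball of radius $\eta/\Gamma$ and lies in $B(0,\Gamma+1)$. Thus each of the $n+1$ edge numbers occurs at no more than $C\log(2/\delta)$ shallow levels. $\square$

## 4. COUNTING THE CUTS

We use the classical lower bound for the volume product (see, e.g., [1, Lemma 5]). For each $d\ge1$ there is $\kappa_d>0$ such that

$$\operatorname{vol}V\cdot\operatorname{vol}V^\circ\ge\kappa_d\tag{4.1}$$

for every convex body $V\subset\mathbb R^d$ with $0\in\operatorname{int}V$, where $V^\circ$ is the polar body. The method of counting primal and dual cells together by (4.1) comes from Arya, da Fonseca and Mount [1]. The exponent in Proposition 2(a) is the one in Dudley's approximation theorem [2].

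**Lemma 2.** *Let $d\ge1$, $0<\tau\le(d+1)\Gamma$, and $\xi^1,\dots,\xi^M\in B(0,\Gamma)\subset\mathbb R^d$. Let $L_k$ be affine functions with gradients $s^k\in[-1,1]^d$ such that, for $k\ne l$,*

$$L_l(\xi^k)\le L_k(\xi^k)+\tau,\qquad (s^k-s^l)\cdot(\xi^k-\xi^l)\ge\tau .$$

*Then $M\le C\tau^{-d/2}(\operatorname{vol}U)^{1/2}$, where $U=\bigcup_kB(\xi^k,\sqrt\tau)$.*

*Proof.* Define

$$\psi_k(\xi)=\max_lL_l(\xi)-L_k(\xi)+\tfrac12\|\xi-\xi^k\|^2,$$
$$V_k=\{v:\psi_k(\xi^k+v)\le2\tau\},\qquad W_k=\tau V_k^\circ .$$

The function $\psi_k$ is convex and nonnegative, and $\psi_k(\xi^k)\le\tau$. We have $B(0,\tau/C)\subset V_k\subset B(0,2\sqrt\tau)$, and hence $W_k\subset B(0,C)$. Moreover,

$$w\cdot v\le\tau+\psi_k(\xi^k+v)\qquad(w\in W_k,\ v\in\mathbb R^d).\tag{4.2}$$

This is clear for $v\in V_k$. Otherwise $v=\theta v'$ with $v'\in\partial V_k$ and $\theta>1$, and convexity gives $\psi_k(\xi^k+v)\ge\theta\tau\ge w\cdot v$.

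For $k\neq l$, the function $\psi_k-\psi_l$ is affine, with gradient $\sigma=(s^l+\xi^l)-(s^k+\xi^k)$. Put $e=\sigma\cdot(\xi^l-\xi^k)$. By hypothesis, $e\ge\tau$.

The sets $\xi^k+\frac16V_k$ are pairwise disjoint. Indeed, an equality $\xi^k+v/6=\xi^l+v'/6$ with $v\in V_k$, $v'\in V_l$ would give

$$5e=(\psi_k-\psi_l)(\xi^k+v)-(\psi_k-\psi_l)(\xi^l+v')\le4\tau .$$

The sets $s^k+\xi^k+\frac16W_k$ are also pairwise disjoint. A common point would give $6\sigma=w-w'$ with $w\in W_k$, $w'\in W_l$, and then (4.2) would yield

$$6e\le2\tau+\psi_k(\xi^l)+\psi_l(\xi^k)=2\tau+e+\psi_k(\xi^k)+\psi_l(\xi^l)\le e+4\tau .$$

The first family lies in $U$ and the second in $B(0,C)$. By (4.1) and the Cauchy–Schwarz inequality,

$$M(\kappa_d\tau^d)^{1/2}\le\Big(\sum_k\operatorname{vol}V_k\Big)^{1/2}\Big(\sum_k\operatorname{vol}W_k\Big)^{1/2}\le C(\operatorname{vol}U)^{1/2}.\qquad\square$$

**Proposition 2.** *Let $0<\varepsilon\le1$ and $x^1,\dots,x^M\in B(0,\Gamma)\subset\mathbb R^m$. Let $A_k$ be $\Gamma$-Lipschitz affine functions such that*

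$$A_k(x^k)\ge\varepsilon\ \text{ for all }k,\qquad A_k(x^l)\le0,\quad A_l(x^k)\le A_k(x^k)+\varepsilon/8\ \text{ for }k<l.\tag{4.3}$$

(a) *If $m\ge2$, then $M\le C\varepsilon^{-(m-1)/2}$. If $m=1$, then $M\le C\log^2(2/\varepsilon)$.*

(b) *If $m\ge2$ and the points lie on $m+1$ polygonal paths of total length at most $\Lambda$, where $\Lambda\ge1$, then $M\le C\Lambda^{1/2}\varepsilon^{-m/4}$.*

*Proof.* For $k<M$ the function $A_k$ is not constant. Let $\beta_k>0$ be the largest absolute value of its partial derivatives. Sort these indices into classes according to a coordinate attaining $\beta_k$, the sign of that derivative, and the integers $i\ge0$, $j\ge1$ for which

$$u\le A_k(x^k)<\tfrac98u,\quad \sigma<\beta_k\le2\sigma,\qquad\text{where } u=(9/8)^i\varepsilon,\quad\sigma=2^{-j}\Gamma .$$

Fix a nonempty class and put $\tau=u/(4\sigma)$. After permuting and reflecting coordinates, write $x=(\xi,\zeta)\in\mathbb R^{m-1}\times\mathbb R$ and

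$$A_k(x)-A_k(x^k)=\beta_k(L_k(\xi)-\zeta).$$

Here $L_k$ is affine with gradient $s^k\in[-1,1]^{m-1}$, and $L_k(\xi^k)=\zeta^k$. For $k<l$ in the class, (4.3) gives

$$\zeta^l-L_k(\xi^l)\ge2\tau,\qquad \zeta^k-L_l(\xi^k)\ge-\tau.\tag{4.4}$$

Their sum is $(s^k-s^l)\cdot(\xi^k-\xi^l)\ge\tau$. The first inequality also holds for $l=M$, which shows that $\tau\le\sqrt m\,\Gamma$.

If $m=1$, each class has at most one element, and only $C\log^2(2/\varepsilon)$ classes satisfy $\tau\le\Gamma$.

If $m\ge2$, apply Lemma 2 with $d=m-1$. Since $\operatorname{vol}U\le C$, the class has at most $C\tau^{-(m-1)/2}$ elements. In case (b), the set $U$ is covered by $C\Lambda/\sqrt\tau$ balls of radius $2\sqrt\tau$. Then $\operatorname{vol}U\le C\Lambda\tau^{(m-2)/2}$, and the class has at most $C\Lambda^{1/2}\tau^{-m/4}$ elements. As $\tau=(9/8)^i2^j\varepsilon/(4\Gamma)$, the sums of these bounds over $i$ and $j$ are geometric series. This proves both assertions. $\square$

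## 5. CONVERGENCE OF ALGORITHM 1

By (3.1), the division points of a phase lie near one hyperplane, and we study the sections of the cones by this hyperplane. As long as a section has appreciable volume, its vertices cannot have travelled far. Once its volume is small, one more dimension is lost.

**Proposition 3.** *The number of deep levels in a $\delta$-phase is at most $C\log^2(2/\delta)$ if $n=1$, and at most $C\,N_n(\delta)$ if $n\ge2$.*

*Proof.* Let $\{a,\dots,b\}$ be the phase, and put $h=h_a$ and $H=\{z:h(z)=1\}$. On $K_a$ we have $c_ah\ge r_a\ge p/(1+\theta_1)$. Since $K_a\cap D\subset K_0\cap P_0$, this gives $\|z\|\le Rh(z)$ on $K_a$. Thus the sections $\Sigma_q=K_q\cap H$, $a\le q\le b$, are nested $n$-simplices in $B(0,\Gamma)$. Put $x^q=y^q/h(y^q)\in\Sigma_q$.

At a deep level $q$, write the cut as $\pi_q(z)\le1$. The linear form $\pi_q$ satisfies $\pi_q\le p$, $\pi_q(y^q)=p(y^q)$ and $\|\pi_q\|\le\Gamma$. Moreover, $\pi_q(y^l)\le1$ for $l>q$. Set $A_q=\pi_q-1-\delta/8$. For deep levels $q$ and $l$, (3.1) yields

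$$A_q(x^q)\ge\frac\delta8,\qquad A_q(x^l)\le\frac\delta{15}-\frac\delta8\quad(q<l),\qquad A_l(x^q)\le A_q(x^q).$$

Consequently (4.3) holds with $\varepsilon=\delta/16$. It continues to hold if each point is moved by at most

$$\rho=\delta/(256\,\Gamma).$$

For $n\le2$, apply Proposition 2(a) in $H$.

Now let $n\ge3$. Let $s$ be the first level of the phase with $n!\operatorname{vol}\Sigma_s\le\rho^n$, and put $s=b+1$ if there is none.

*Levels $q\ge s$.* The number $n!\operatorname{vol}\Sigma_s$ is the product of the $n$ distances from successive vertices to the affine hulls of their predecessors. One of these distances, and hence one altitude of $\Sigma_s$, is at most $\rho$. Project the points $x^q$, $q\ge s$, orthogonally onto the affine hull of the corresponding facet. Each point moves by at most $\rho$. Proposition 2(a) with $m=n-1$ bounds the number of these deep levels by $C\delta^{-(n-2)/2}$.

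*Levels $a\le q\le s-2$.* The simplex $\Sigma_{q+1}$ is obtained by moving one vertex of $\Sigma_q$ to $x^q$. Let $\beta_q\in(0,1]$ be the barycentric coordinate of $x^q$ at that vertex. Then $\operatorname{vol}\Sigma_{q+1}=\beta_q\operatorname{vol}\Sigma_q$, and the vertex moves by at most

$$2\Gamma(1-\beta_q)\le2\Gamma\log(1/\beta_q).$$

The points in question therefore lie on $n+1$ polygonal paths of total length at most

$$2\Gamma\log\frac{\operatorname{vol}\Sigma_a}{\operatorname{vol}\Sigma_{s-1}}\le C\log(2/\delta).$$

By Proposition 2(b), at most $C\delta^{-n/4}\log^{1/2}(2/\delta)$ of these levels are deep.

Only the level $s-1$ remains. The sum of the bounds is at most $C\,N_n(\delta)$. $\square$

**Theorem 1.** *Assume (A), let $\Gamma$ be a scale of the data, and let $0<\varepsilon\le1$. On every branch of every run of Algorithm 1,*

$$\gamma_q-\mu_q\ge\varepsilon\quad\Longrightarrow\quad q\le C(n,\Gamma)\,N_n(\varepsilon).\tag{5.1}$$

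*If the algorithm does not stop, its upper and lower bounds converge to the optimal value, and every accumulation point of the sequence of best points solves $(P1)$.*

*Proof.* Put $\delta_j=2^{-j}$, and let $J$ be the least integer with $\delta_J\le\varepsilon/\Gamma^2$. If $\gamma_q-\mu_q\ge\varepsilon$, then Lemma 1 gives

$$\Gamma^2\ge c_0\ge c_1\ge\dots\ge c_q\ge1+\delta_J .$$

The levels $s\le q$ with $c_s\ge2$ split into at most $C$ phases with $\delta=1$. For $1\le j\le J$, divide $[1+\delta_j,1+2\delta_j)$ into 16 equal intervals. The levels whose values $c_s$ lie in one such interval form a $\delta_j$-phase. Summing the bounds of Propositions 1 and 3 over all phases gives $q+1\le C\,N_n(\delta_J)\le C\,N_n(\varepsilon)$.

A cone has at most $n+1$ subcones. Hence, for each $\varepsilon$, only finitely many selected cones have $\gamma_q-\mu_q\ge\varepsilon$. When such a cone $K_q$, or any other, is selected, $\mu_q$ is the current global lower bound and the current upper bound is at most $\gamma_q$. The difference of the global bounds thus tends to zero. The last assertion follows because $D$ is closed and $\varphi$ is continuous. $\square$

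We close this section with three remarks.

a) In terms of the level, (5.1) gives $\gamma_q-\mu_q=O(q^{-2})$ for $n=2$ and $\gamma_q-\mu_q=O(q^{-2/(n-2)})$ for $n\ge5$. For $n=3$ and $n=4$ it gives $O(q^{-4/3}\log^{2/3}q)$ and $O(q^{-1}\log^{1/2}q)$, respectively. Condition (6.3) of [10] says that $\|\ell_q\|$ stays bounded, and it has not been used.

b) The proof uses only the cuts made on the branch itself. Theorem 1 therefore remains true if each cone keeps only $P_0$ and the cuts of its ancestors. It also remains true if further feasible points are used to lower $\gamma$.

c) Suppose that a cone of least bound whose point $\hat z$ has meanwhile been cut off is bounded again and returned to $\mathcal K$, instead of being divided. *For this variant, the total number of divisions made while the global gap is at least $\varepsilon$ is at most $\exp(C\log^2(2/\varepsilon))$.*

Indeed, the preceding arguments apply to the last bounding of each divided cone. Take $\delta=\delta_J$ as above. The divided cones with $c\ge1+\delta$ form a tree. Mark those with $p(\hat z)\ge1+\delta/4$. Every division point now satisfies all earlier cuts, so the points of the marked cones are at least $\delta/(4\Gamma)$ apart. There are thus at most $C\delta^{-n-1}$ marked cones. The other cones are shallow in their phases, so a branch contains at most $C\log^2(2/\delta)$ of them. Removing the marked cones leaves at most $C\delta^{-n-1}$ trees of at most this height, with at most $n+1$ children per node. The bound follows.

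## 6. SHARPNESS OF THE ESTIMATE

Let $n\ge2$ and $\alpha_n=\max\{n/4,\ n/2-1\}$. In this section $C$ depends only on $n$.

Write $x=(x',x_n)$. Fix a simplex $S=[v^0,\dots,v^n]$ whose facet $\Phi=[v^1,\dots,v^n]$ lies in the hyperplane $x_n=-1$. Choose it so large that the relative interior of $\Phi$ contains $\{\|x'\|\le6,\ x_n=-1\}$, and the interior of $S$ contains $\{\|x'\|\le6,\ -1<x_n\le0\}$.

We first construct the division points. For $n\ge4$ they are spread over a sphere, as in Nemirovskii's example for the cutting plane method (see [3, Chapter XV]).

**Lemma 3.** *For every sufficiently small $\tau>0$ there are $M\ge\tau^{-\alpha_n}/C$ points $b^k$ and vectors $a^k$ in $\mathbb R^n$ such that*

$$\|a^k\|\le3,\qquad a^k\cdot b^k=1,\qquad a^k\cdot b^l<1-\tau\quad(l\ne k),\tag{6.1}$$

*and $b^k\in\operatorname{int}\Delta_k$, where $\Delta_1=S$ and $\Delta_{k+1}=\operatorname{conv}(\Phi\cup\{b^k\})$.*

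*Proof.* For $n\ge4$, choose $M\ge\tau^{-(n-2)/2}/C$ unit vectors $u^k\in\mathbb R^{n-1}$ at mutual distances at least $2\sqrt\tau$. Put $a^k=(u^k,0)$ and $b^k=(u^k,-1+\eta_k)$. Then (6.1) holds. Since $(u^k,-1)$ is a relative interior point of $\Phi$, the numbers $\eta_k>0$ can be chosen successively so small that $b^k\in\operatorname{int}\Delta_k$.

For $n=2,3$ we use a quadratic form $Q$ and points $u\in\mathbb R^{n-1}$, ordered by decreasing last coordinate.

* For $n=2$, let $m$ be the largest even integer with $m^{-2}>2\tau$. Take $Q(u)=u^2$ and $u=-j/m$, $0\le j<m/2$.
* For $n=3$, let $m$ be the largest even integer with $m^{-4}>2\tau$. Take $Q(u)=m^2u_1^2+u_2^2$ and $u=m^{-3}(j,\,-2mi-j)$, where $0\le j<m$ and $0\le i<m^2/4$.

There are $m/2$ and $m^3/4$ points, respectively, as required. In both cases $Q(u^k)\le1/2$, and $Q(u^k-u^l)>2\tau$ for $k\neq l$. Put

$$b^k=(1-Q(u^k),\,u^k),\qquad a^k=\frac{(1,\nabla Q(u^k))}{1+Q(u^k)} .$$

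Then $\|a^k\|\le3$ and $a^k\cdot b^l=1-Q(u^k-u^l)/(1+Q(u^k))$. This proves (6.1).

Suppose that the last coordinate decreases by $d>0$ from $u^k$ to $u^{k+1}$. For $n=3$, the other coordinate changes by at most $d$, also when $i$ increases. In both cases $Q$ changes by at most $3d$, so $\|(b^{k+1}-b^k)'\|\le4d$. All the points satisfy $\|(b^k)'\|\le2$ and $-1/2<b^k_n\le0$. Hence the ray from $b^k$ through $b^{k+1}$ meets the relative interior of $\Phi$ beyond $b^{k+1}$. This gives $b^{k+1}\in\operatorname{int}\Delta_{k+1}$, and clearly $b^1\in\operatorname{int}S$. $\square$

Dividing $\Delta_k$ at $b^k$ produces $\Delta_{k+1}$ and $n$ *side simplices* $\Delta_{k,i}$, in which $b^k$ replaces $v^i$ $(1\le i\le n)$. Let $\mathcal B=\{v^0,\dots,v^n,b^1,\dots,b^M\}$. For a function $G$, let $G_\Delta$ be its affine interpolant at the vertices of a simplex $\Delta$. The next lemma will force the algorithm to follow the $\Delta_k$.

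**Lemma 4.** *There are a function $G$, which is the minimum of finitely many affine functions, and numbers $d_b$, $b\in\mathcal B$, such that for $k=1,\dots,M$:*

(a) *the minimum of $G_{\Delta_k}(b)+d_b$ over $\mathcal B$ is negative and is attained only at $b^k$;*

(b) *$G_{\Delta_{k,i}}(b)+d_b>0$ for all $b\in\mathcal B$ and $i=1,\dots,n$.*

*Proof.* Put $\eta(x)=x_n+1$, $\eta_0=\eta(v^0)$ and $\eta_k=\eta(b^k)$. Then $\eta_0>\eta_1>\dots>\eta_M>0$. Choose $\vartheta\in(0,1)$ larger than all the ratios $\eta_{k+1}/\eta_k$. For a small $\kappa>0$, let $\sigma_0=0$ and $\sigma_k=\sigma_{k-1}+\kappa^k/\eta_k$.

Let $\chi$ be the piecewise affine function with $\chi(0)=0$ and $\chi(\eta_k)=\sigma_k\eta_k$, continued affinely at both ends. Its slope is $\sigma_M$ on $[0,\eta_M]$ and $\sigma_{k-1}-\kappa^k/(\eta_{k-1}-\eta_k)$ on $[\eta_k,\eta_{k-1}]$. For small $\kappa$ these slopes decrease from left to right, so $\chi$ is concave. Set $G=\chi\circ\eta$. Then

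$$G_{\Delta_k}=\sigma_{k-1}\eta,\qquad G_{\Delta_{k,i}}=\sigma_{k-1}\eta+\kappa^ku_{k,i},$$

where $u_{k,i}$ is the barycentric coordinate of $v^i$ in $\Delta_k$, divided by its value at $b^k$.

Put $d_{b^l}=-\sigma_{l-1}\eta_l-\vartheta\kappa^l$. As $\kappa\to0$, the values $G_\Delta(b^l)+d_{b^l}$ are as follows.

| | $\Delta=\Delta_k$ | $\Delta=\Delta_{k,i}$ |
|---|---|---|
| $l<k$ | $(1-\vartheta)\kappa^l+O(\kappa^{l+1})$ | $(1-\vartheta)\kappa^l+O(\kappa^{l+1})$ |
| $l=k$ | $-\vartheta\kappa^k$ | $(1-\vartheta)\kappa^k$ |
| $l>k$ | $-(\eta_l/\eta_k)\kappa^k+O(\kappa^{k+1})$ | $(u_{k,i}(b^l)-\eta_l/\eta_k)\kappa^k+O(\kappa^{k+1})$ |

The affine function $u_{k,i}-\eta/\eta_k$ is positive at $v^i$ and zero at the other vertices of $\Delta_{k+1}$. It is therefore positive at $b^l$ for $l>k$. Also, $\eta_l/\eta_k<\vartheta$ for $l>k$. Thus (a) and (b) hold at the points $b^l$ when $\kappa$ is small. Finally, take the numbers $d_{v^i}$ sufficiently large. $\square$

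**Theorem 2.** *Let $n\ge2$. There are $\Gamma$ and $C$, depending only on $n$, with the following property. For every sufficiently small $\varepsilon>0$ there is a problem $(P)$, with $f$ affine, $g$ piecewise affine and $F$ a polytope, and there are starting data of scale $\Gamma$, such that during the first $M\ge\varepsilon^{-\alpha_n}/C$ iterations of Algorithm 1:*

(a) *the selected cone, its maximizer $\hat z$ and the cut are uniquely determined;*

(b) *the selected cones form a branch;*

(c) *$\gamma$ exceeds the optimal value by at least $\varepsilon$.*

*In particular, $\gamma_q-\mu_q\ge\varepsilon$ on this branch for all $q<M$.*

*Proof.* Fix a small $\tau\le1/2$ and the objects of Lemmas 3 and 4.

*The feasible set.* Put $x^0=0$, $t_0=1$, $S_0=(1-\tau)S$, and

$$F=\{x\in S_0:a^k\cdot x\le1-\tau\ \text{ for all }k\},\qquad f(x)=\tau\Big(1-\frac{x_n+1-\tau}{2\eta_0}\Big).$$

Then $B(0,1/C)\subset F$. On $S_0$ we have $\tau/2\le f\le\tau=\bar t$, with $f<\tau$ in the interior. We use the coordinates $(x,s)$, $s=1-t$, whose origin is $z^0$. The *cone over* a simplex $\Delta$ is the cone spanned by $\Delta\times\{1\}$. In particular, $K_0$ is the cone over $S$. Put $s_0=1-f(0)\in(1-\tau,1)$.

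*The objective.* Let $\zeta>0$ be a further parameter. All assertions below are for sufficiently small $\zeta$, and limits refer to $\zeta\to0$ with the other data fixed. Put $\nu=1/(s_0(1-\zeta G(0)))$, so that $\nu\to1/s_0>1$. Write $G=\min_jG_j$ with affine $G_j$. The inequalities

$$\nu\big((1-\zeta G_j(0))s-\zeta\nabla G_j\cdot x\big)\le1\qquad\text{for all }j$$

can be written as $s\le1-g_1(x)$, with $g_1$ convex and piecewise affine. We have $g_1(0)=f(0)$, and the slopes of $g_1$ tend to zero.

Fix a vector $w$ with $w\cdot v^1=1$ and $w\cdot x<1$ on $S\setminus\{v^1\}$. Define

$$g(x)=\max\{g_1(x),\ f(0)+w\cdot x-(1+s_0)/2\}.$$

Then $g=g_1$ on a fixed neighbourhood of $s_0S\supset F$. The initial value of $\gamma$ is $0$. On $F$, the function $g$ tends uniformly to $f(0)$, whereas $\min_Ff\le f(0)-\tau/C$. Hence

$$\min_F(f-g)\le-\tau/C.\tag{6.2}$$

*The extensions.* For $b\in\mathcal B$, the ray through $(b,1)$ leaves $D$ at a point with $x\in F$ and $s\le1-\tau$. There $\varphi>0$, because $f(0)<\tau$. So $\gamma$ remains $0$ as long as only these rays are used. The function $\varphi$ vanishes at

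$$\bar z_b=\frac{(b,1)}{\nu(1-\zeta G(b))}\longrightarrow s_0(b,1).$$

By concavity, it is positive on the ray before $\bar z_b$ and strictly decreasing after it. Since $\|\bar z_b\|\le C$ and $B(0,1/C)\subset D$, we can choose $\theta_1$, depending only on $n$, so that $\bar z_b$ is the $\gamma$-extension on this ray.

*The polyhedron.* Put

$$y_b=\frac{(b,1)}{1+\zeta d_b},\qquad P_0=\operatorname{conv}\{y_b:b\in\mathcal B\}+\{(0,s):s\le0\}.$$

We have $y_{v^i}\to(v^i,1)$ and $D\subset S_0\times\{s\le1-\tau/2\}$. Therefore $D\subset P_0\subset\{s\le2\}$.

If $\Delta$ is one of the $\Delta_k$ or $\Delta_{k,i}$, the form $\ell$ of the cone over $\Delta$ satisfies $\ell(x,1)=\nu(1-\zeta G_\Delta(x))$. Thus $\ell(0,-1)<0$, and

$$\ell(y_b)=\nu\Big(1-\zeta\,\frac{G_\Delta(b)+d_b}{1+\zeta d_b}\Big).$$

By Lemma 4, for $\Delta=\Delta_k$ the unique maximizer of $\ell$ on $P_0$ is $y_{b^k}$, and the maximum $c^{(k)}$ exceeds $\nu$. For a side simplex, the maximum is less than $\nu$. Also, $c^{(k)}\to1/s_0\le2$. All the quantities in (2.3) are now bounded in terms of $n$.

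*The comparison of bounds.* We have $c^{(k)}\bar z_b\to(b,1)$, so

$$\varphi(c^{(k)}\bar z_b)\longrightarrow-f(0)-\max\{0,\ w\cdot b-(1+s_0)/2\}.$$

This limit is least only at $b=v^1$. Consequently, for every $b\in\mathcal B$ and $0\le c'<\nu$,

$$\varphi(c^{(k)}\bar z_{v^1})\le\varphi(c^{(k)}\bar z_b)<\min\{0,\varphi(c'\bar z_b)\}.\tag{6.3}$$

*The run.* We claim that at the start of iteration $k\le M$ we have $\gamma=0$ and

$$P=P_0\cap\{a^j\cdot x\le1-\tau,\ j<k\},$$

and that $\mathcal K$ consists of the cones over $\Delta_k$ and over the $\Delta_{j,i}$ with $j<k$. This holds for $k=1$. Suppose it holds up to $k$.

By (6.1), the point $y_{b^k}$ lies in $P$. It is therefore the unique solution of (2.1) for the cone over $\Delta_k$. Since $v^1$ is a vertex of $\Delta_k$, formula (2.2) gives this cone the negative bound $\varphi(c^{(k)}\bar z_{v^1})$. The parent's bound, if any, is no larger, because $c^{(k)}\le c^{(k-1)}$ as in Lemma 1(a). By (6.3), all side cones have strictly larger bounds. So the cone over $\Delta_k$ is selected.

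The segment $[0,y_{b^k}]$ leaves $D$ at $(1-\tau)(b^k,1)$. The only constraint of $D$ active there is $a^k\cdot x\le1-\tau$, so this is the cut. The division produces the cones over $\Delta_{k+1}$ and the $\Delta_{k,i}$. This proves the claim, and with it (a) and (b). Assertion (c) follows from (6.2) on taking $\tau=C\varepsilon$. $\square$

**Remark.** The sets $F$ and $P_0$ acquire more facets as $\varepsilon$ decreases. Theorem 2 shows that the exponent in the uniform estimate (5.1) cannot be lowered, whatever rule is used to break ties. It does not exclude a faster rate on an individual problem.

## 7. THE $\lambda$-RULES AND AN EXAMPLE

Two further rules are used in the computations of [10], without a convergence guarantee. The *$\lambda$-bisection* considers the section of the cone at height $\bar t$, and halves the edge joining the two vertices with the largest $\lambda_i$. The *$\lambda$-radial division* is radial if $\max_i\lambda_i>\delta$, and is a $\lambda$-bisection otherwise. The suggested threshold is $\delta=1/(2n^2)$.

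A selected cone has $\sum_i\lambda_i=c>1$, so $\max_i\lambda_i>1/(n+1)\ge1/(2n^2)$. With this threshold, the $\lambda$-radial rule as printed is always radial, and Theorem 1 applies to it. In contrast, $\lambda$-bisection can fail. So can the $\lambda$-radial rule, if the smallest positive $\lambda_i$ is tested instead of the largest.

**Example.** We use the coordinates $(x,t)$ of Section 1. Let $n=2$, $x^0=0$, and

$$F=S_0=[(-1,-1),(2,-1),(0,15)].$$

Let $f$ be the gauge of $F$, and let $g(x)=\max\{0,x_2\}/30$. Then $\bar t=1$. Take $t_0=2$, $P_0=D$ and $\theta_1\ge1$. Since $f\ge g$, we have $\gamma=0$ throughout.

Consider a cone whose section at $t=1$ is spanned by $(0,15)$ and a segment of the side $x_2=-1$. Its $\gamma$-extensions are $z^0+2(v,-1)$ for the endpoints $v$ of the segment, and $z^0+\frac43(0,15,-1)$. Hence all such cones have the same objective in (2.1),

$$\ell=\tfrac1{64}\big(33(2-t)+x_2\big),$$

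and (2.2) gives $\mu=\min\{0,\,2-2c\}$. The polytope $K_0\cap D$ is the convex hull of $z^0$, $S_0\times\{1\}$ and $(0,0,0)$. On it, $\ell$ has the unique maximizer $(0,0,0)$, with value $33/32$. Thus $\mu=-1/16$ if the segment contains $(0,-1)$, and $\mu>-1/16$ otherwise.

If $(0,-1)$ divides the segment in the ratio $1:2$, the coefficients are $5/8$ and $5/16$ at its endpoints, and $3/32<1/8=\delta$ at the third vertex. Both rules then halve the segment, and $(0,-1)$ again divides one of the halves in the ratio $1:2$. This situation holds at the start, so it holds at every iteration. The algorithm never stops, and its gap remains $1/16$.

## REFERENCES

1. S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal area-sensitive bounds for polytope approximation*, arXiv:2306.15648, 2023.

2. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.

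3. J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex analysis and minimization algorithms II*, Springer-Verlag, 1993.

4. R. Horst, N. V. Thoai and H. P. Benson, *Concave minimization via conical partitions and polyhedral outer approximation*, Mathematical Programming **50** (1991), 259–274.

5. B. Jaumard and C. Meyer, *On the convergence of cone splitting algorithms with ω-subdivisions*, J. Optim. Theory Appl. **110** (2001), 119–144.

6. T. Kuno and T. Ishihama, *A convergent conical algorithm with ω-bisection for concave minimization*, J. Global Optim. **61** (2015), 203–220.

7. M. Locatelli, *Finiteness of conical algorithms with ω-subdivisions*, Mathematical Programming **85** (1999), 593–616.

8. M. Locatelli and U. Raber, *On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions*, J. Optim. Theory Appl. **107** (2000), 69–79.

9. F. M. Pirani, *DC decompositions and cutting-plane approximation: geometry and complexity*, arXiv:2609.28319, 2026.

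10. N. V. Thoai, *Employment of conical algorithm and outer approximation method in d.c. programming*, Tạp chí Toán học (Journal of Mathematics) **22** (1994), 71–85.
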